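# THE PRICE OF AN INTEGRABLE KERNEL FOR VERY SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

> For a univariate density whose characteristic function decays like $\exp(-\beta|t|^\alpha)$, the sinc kernel asymptotically minimizes mean integrated squared error, but it is not integrable. We show that requiring $\int|K|\le M$, for fixed $M>1$, multiplies the smallest asymptotic error by a factor $\Lambda(M)>1$ that does not depend on $\alpha$ or $\beta$. This factor is the value of an extremal problem, and we find its exact behavior at both ends of its range. As $M\to\infty$, $\Lambda(M)-1\sim C_0\exp(-\pi^2M/4)$, with an explicit $C_0\approx4.4$. As $M\downarrow1$, $\Lambda(M)\sim3\pi\{250(M-1)\}^{-1/2}$. The same factor gives the exact asymptotic minimax risk, over the corresponding class of densities, among all estimators that move by at most $2M/n$ in $L^1$ when one observation is changed.

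*AMS 2020 subject classifications.* Primary 62G07; secondary 62C20, 42A38.

*Key words and phrases.* Flat-top kernel, Hardy space, Lebesgue constant, minimax risk, negative mass, stability.

**1. Introduction.** When a density is very smooth, the sinc kernel $K_\infty(x)=(\pi x)^{-1}\sin x$ has asymptotically the smallest mean integrated squared error (MISE) of any kernel; see Watson and Leadbetter (1963) and Davis (1977). Exact minimax results for analytic densities are given by Schipper (1996). However, $K_\infty$ has infinite negative mass. The usual remedy is an integrable kernel whose Fourier transform equals 1 near the origin; see Devroye (1992), Politis and Romano (1999) and Chacón, Montanero and Nogales (2007). Such kernels keep the rate of convergence and lose in the constant. Hall and Marron (1988, Theorem 3.2 and Remarks 3.2 and 3.4) found a loss of $4/3$ for the de la Vallée Poussin kernel $L$, and interpreted it as the price of using that integrable kernel.

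Our purpose is to determine how far this price can be reduced when a bound $M$ on $\int|K|$ is given. The results just mentioned either evaluate particular kernels or impose no such bound. We know of no earlier sharp lower bound for the constrained problem.

The question is treated first for kernel estimators at a fixed density, and then for arbitrary estimators over a class of densities.

For kernel estimators the price is a function $\Lambda(M)$ of the bound alone. It always exceeds 1, and the excess is exponentially small for large $M$. The exponent is the one suggested by classical work on Lebesgue constants and de la Vallée Poussin sums; see Watson (1930), Stechkin (1978) and Mehta (2013). The sharp constant is not the classical one. We obtain it from an extremal problem in a Hardy space, and it shows that about 43% of the excess paid by the classical kernels is avoidable. For $M$ near 1 the price grows like $(M-1)^{-1/2}$, and again the constant is found. It follows that, for the densities considered, a kernel can improve on the rate $n^{-4/5}$ only if its negative mass is of larger order than $n^{-2/5}$, and that any such allowance is enough.

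For a general estimator, the role of $\int|K|$ is played by the largest $L^1$ change that one observation can cause. This is the quantity that governs concentration of the $L^1$ error [Devroye (1991)]. Minimizing risk under a bound on it is a nonparametric relative of the bounded influence problem of Hampel (1974). Minimax theory under stability constraints has been developed by Chakraborty, Luo and Barber (2026), who obtain rates for mean estimation, rates up to logarithmic factors for nonparametric regression, and an exact risk for a bounded scalar mean. We obtain an exact constant in a nonparametric problem, and it is again $\Lambda(M)$.

Section 2 gives the notation. Sections 3 and 4 contain the results for kernel estimators and for general estimators. All theorems are proved in Section 5.

**2. The setting.** Let $X_1,\dots,X_n$ be independent, with density $f$ and characteristic function $\phi$. By a *kernel* we mean any real function $K\in L^1\cap L^2(\mathbb R)$. Its transform is $\kappa(t)\equiv\int e^{itx}K(x)\,dx$. The bandwidth is absorbed into the kernel, which does not affect $\|K\|_1$, so that the estimator is

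$$\hat f_K(x)\equiv n^{-1}\sum_{j=1}^nK(x-X_j).$$

By Parseval's identity, $\mathrm{MISE}(K)\equiv E\|\hat f_K-f\|_2^2$ satisfies

$$2\pi\,\mathrm{MISE}(K)=n^{-1}\int|\kappa|^2(1-|\phi|^2)+\int|\phi|^2|1-\kappa|^2.\tag{2.1}$$

Our lower bounds do not require $K$ to be symmetric or to integrate to 1. The kernels attaining them do integrate to 1, and so have negative mass $(\|K\|_1-1)/2$.

Call a kernel *flat* if $\kappa=1$ on $[-1,1]$. For a flat kernel,

$$\pi\|K\|_2^2=1+\pi\|K-K_\infty\|_2^2.\tag{2.2}$$

For $M>1$ define

$$\Lambda(M)\equiv\inf\{\pi\|K\|_2^2:\ K\text{ flat},\ \|K\|_1\le M\}.\tag{2.3}$$

The standard flat kernels have trapezoidal transforms. They include

$$V_m(x)\equiv m\,\frac{\cos x-\cos\{(1+m^{-1})x\}}{\pi x^2},\qquad m=1,2,\dots,$$

for which $\pi\|V_m\|_2^2=1+(3m)^{-1}$. The kernel $L$ is a rescaling of $V_1$.

The bound $M=M_n\ge1$ may depend on $n$. Given $\alpha,\beta>0$, put

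$$\varepsilon_n\equiv M_n-1,\qquad N_n\equiv n\varepsilon_n^{5/2},$$

and, when $N_n>1$,

$$T_n\equiv\Big(\frac{\log N_n}{2\beta}\Big)^{1/\alpha},\qquad \rho_n\equiv\frac{\Lambda(M_n)T_n}{\pi n}.\tag{2.4}$$

The letters $C$ and $c$ denote positive constants whose values may change.

**3. MISE analysis.** We use the exponential smoothness condition of Hall and Marron,

$$|\phi(t)|\sim\exp(-\beta|t|^\alpha)\qquad\text{as }|t|\to\infty.\tag{3.1}$$

It covers the normal and Cauchy densities. Under (3.1), the sinc kernel with its best bandwidth has MISE asymptotic to $(\pi n)^{-1}\{\log n/(2\beta)\}^{1/\alpha}$. The effect of a bound on $\|K\|_1$ is given by

**THEOREM 3.1.** *Assume* (3.1).

(a) *If $M_n>1$ is bounded and $N_n\to\infty$, then $\inf_{\|K\|_1\le M_n}\mathrm{MISE}(K)\sim\rho_n$. In particular, for fixed $M>1$,*

$$\inf_{\|K\|_1\le M}\mathrm{MISE}(K)\sim\Lambda(M)\,\frac1{\pi n}\Big(\frac{\log n}{2\beta}\Big)^{1/\alpha}.$$

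(b) *If $0\le M_n-1=O(n^{-2/5})$, then the infimum lies between two positive multiples of $n^{-4/5}$.*

To describe $\Lambda$, let $\gamma$ be Euler's constant and define

$$q(v)\equiv\frac4\pi\int_v^1(1-t^2)^{1/2}dt,\qquad D\equiv\int_0^1\frac{1-2v/\pi-q(v)^{1/2}}{v^2}\,dv,\qquad\sigma\equiv2\sum_{k\ge1}\frac{\log k}{4k^2-1},$$

$$c_0\equiv\frac{3\pi}{5\sqrt{10}},\qquad C_0\equiv\frac{16}{\pi^2}\exp\Big\{\gamma+\sigma-2+\frac\pi2(1+D)\Big\}.$$

Numerically, $D\approx0.237$, $\sigma\approx0.478$, $c_0\approx0.596$ and $C_0\approx4.4$.

**THEOREM 3.2.** (a) *On $(1,\infty)$ the function $\Lambda$ is finite, convex, nonincreasing and greater than* 1. *The infimum in* (2.3) *is attained by a unique kernel.*

(b) *For every $M>1$ we have $\Lambda(M)\ge c_0(M-1)^{-1/2}$, and*

$$\Lambda(M)\sim c_0(M-1)^{-1/2}\qquad\text{as }M\downarrow1.$$

(c) *As $M\to\infty$,*

$$\Lambda(M)-1\sim C_0\exp(-\pi^2M/4).$$

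**REMARK 3.1.** The norm $\|V_m\|_1$ is the $m$th Lebesgue constant. To see this, substitute $x=2my$ and use $\sum_l(y+l\pi)^{-2}=\sin^{-2}y$; compare Mehta (2013). Hence $\|V_m\|_1=4\pi^{-2}\{\log(8m)+\gamma+\sigma\}+o(1)$ [Watson (1930)]. In terms of $M=\|V_m\|_1$, the excess $(3m)^{-1}$ is therefore asymptotic to

$$\tfrac83e^{\gamma+\sigma}\exp(-\pi^2M/4)\approx7.66\exp(-\pi^2M/4).$$

By part (c), the smallest possible excess is asymptotically about 0.57 times this. The kernels constructed in the proof approximate a soft-thresholded sinusoid with slowly varying amplitude and phase. Their transforms have side lobes near $\pm3,\pm5,\dots$.

**REMARK 3.2.** The kernel $L$ is itself not optimal: $\Lambda(\|L\|_1)<4/3$. Let $v\ne0$ have a smooth, even, nonpositive transform with compact support in $1<|t|<2$. Then $\int V_1v<0$. Also $\int v\operatorname{sgn}V_1=0$, because $\operatorname{sgn}V_1$ has period $2\pi$. So as $\delta\downarrow0$, the flat kernel $V_1+\delta v$ has $L^1$ norm $\|L\|_1+o(\delta)$, while $\pi\|V_1+\delta v\|_2^2\le4/3-c\delta$. The claim follows because $\Lambda$, being convex, is locally Lipschitz.

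**REMARK 3.3.** The bound in part (b) is attained asymptotically by a narrow Epanechnikov kernel together with small copies of it, of alternating sign, at the multiples of $\pi$; see (5.3). If $M_n\to1$ and $N_n\to\infty$, the two theorems give

$$\inf_{\|K\|_1\le M_n}\mathrm{MISE}(K)\sim\frac3{5\sqrt{10}}\;n^{-4/5}N_n^{-1/5}\Big(\frac{\log N_n}{2\beta}\Big)^{1/\alpha}.$$

This describes the passage from the rate of nonnegative kernels to that of infinite-order kernels.

**4. General estimators.** It is natural to ask whether a nonlinear estimator can avoid the price. Let $\hat f(x;X_1,\dots,X_n)$ be any jointly measurable real function, and define its *sensitivity* by

$$\mathrm{sens}(\hat f)\equiv\frac n2\,\sup\int|\hat f(x;\mathbf X)-\hat f(x;\mathbf X')|\,dx,$$

where the supremum is over samples $\mathbf X,\mathbf X'$ that differ in one coordinate. Moving one observation far away shows that $\mathrm{sens}(\hat f_K)=\|K\|_1$.

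Fix $\alpha,\beta>0$ and $A>1$. Let $\mathcal F$ be the class of densities satisfying $|\phi(t)|\le A\exp(-\beta|t|^\alpha)$ for all $t$, and put

$$R_n(M)\equiv\inf_{\mathrm{sens}(\hat f)\le M}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_2^2.$$

**THEOREM 4.1.** (a) *If $M_n>1$ is bounded and $\log N_n/\log\log n\to\infty$, then $R_n(M_n)\sim\rho_n$, and kernel estimators attain this risk asymptotically. In particular, for fixed $M>1$,*

$$R_n(M)\sim\Lambda(M)\,\frac1{\pi n}\Big(\frac{\log n}{2\beta}\Big)^{1/\alpha}.$$

(b) *If $0\le M_n-1=O(n^{-2/5})$, then $R_n(M_n)=n^{-4/5+o(1)}$.*

**REMARK 4.1.** Since $\Lambda>1$, every sequence of estimators that asymptotically matches the maximum risk of the sinc estimator on $\mathcal F$ has sensitivity tending to infinity. The negative values of an estimate can be removed without increasing MISE [Glad, Hjort and Ushakov (2003)], but no correction can also make the sensitivity bounded at no cost.

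**REMARK 4.2.** We have no closed form for $\Lambda(M)$ at intermediate values of $M$. The estimators used for the upper bounds depend on $\alpha$ and $\beta$. The condition on $N_n$ in Theorem 4.1(a) is slightly stronger than that in Theorem 3.1(a), and we do not know whether the difference is necessary.

**5. Proofs.** Theorem 3.2 is proved first, since the other results use it. We begin with a device common to the lower bounds.

Let $\mathcal G$ be the class of continuous functions $g(x)=O\{(1+x^2)^{-1}\}$ whose transform $g^\wedge$ vanishes outside $[-1,1]$. It contains $\chi(x)\equiv2(1-\cos x)/x^2$. For $w>0$ put

$$\xi_w(x)\equiv(1-\cos x)\min(1,w^2/x^2).$$

Then $|\cos x+\xi_w(x)|\le1$ and $0\le w^2\chi(x)-2\xi_w(x)\le(w^2-x^2)_+$. Hence every kernel satisfies

$$\int K\xi_w\le\|K\|_1-\operatorname{Re}\kappa(1),\qquad w^2\!\int K\chi-2\!\int K\xi_w\le\Big(\frac{16w^5}{15}\Big)^{1/2}\|K\|_2.\tag{5.1}$$

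**LEMMA 5.1.** *Let $K_n$ be kernels such that*

$$\int K_ng\to g(0)\qquad\text{for all }g\in\mathcal G.\tag{5.2}$$

(i) *Let $M>1$. If $\limsup\int K_n\psi\le M$ for every real, continuous, compactly supported $\psi$ with $|\psi|\le1$, then $\liminf\pi\|K_n\|_2^2\ge\Lambda(M)$.*

(ii) *Let $0<\varepsilon_n\to0$ and $w_n^2=10\varepsilon_n$. If $\int K_n\xi_{w_n}\le\{1+o(1)\}\varepsilon_n$, then $\pi\|K_n\|_2^2\ge\{1+o(1)\}c_0\varepsilon_n^{-1/2}$.*

**PROOF.** In (i) we may assume that the lower limit is finite. Take a subsequence that attains it and converges weakly in $L^2$, to $K$ say. The hypotheses give $\|K\|_1\le M$ and $\int Kg=g(0)$ on $\mathcal G$, so $K$ is a flat kernel. The result follows by weak lower semicontinuity of the norm.

In (ii), the left-hand side of the second inequality in (5.1) is at least $\{4/5+o(1)\}w_n^2$. Therefore $\|K_n\|_2^2\ge\{1+o(1)\}\,3/(5w_n)$. $\square$

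**PROOF OF THEOREM 3.2(a) AND (b).** If $K$ is flat and $\|K\|_1\le M$, then $\int K\chi=1$ and $\int K\xi_w\le M-1$. Taking $w^2=10(M-1)$ in (5.1) gives $\|K\|_2^2\ge3/(5w)$. This is the inequality in (b).

For the converse we use periodic extension of a multiplier, as in the interpolation formula of Boas (1937). Let $E_w(x)\equiv3(4w)^{-1}(1-x^2/w^2)_+$. Its transform is $\kappa_E(wt)$, where $\kappa_E(t)=1-t^2/10+\cdots$ is even and entire. For small $w$,

$$1/\kappa_E(wt)=1+w^2t^2/10+w^4h_w(t),$$

where $h_w$ is even and uniformly bounded in $C^2[-1,1]$. Put $a_k\equiv\frac12\int_{-1}^1\cos(\pi kt)/\kappa_E(wt)\,dt$. Two integrations by parts give

$$a_0=1+\frac{w^2}{30}+O(w^4),\qquad a_k=\frac{(-1)^kw^2}{5\pi^2k^2}+O\Big(\frac{w^4}{k^2}\Big)\quad(k\ne0).$$

The kernel

$$K(x)\equiv\sum_{k\in\mathbb Z}a_kE_w(x-\pi k)\tag{5.3}$$

has transform $\kappa_E(wt)\sum a_ke^{i\pi kt}$, and so is flat. Its summands have disjoint supports, and $|1-\kappa_E(t)|\le t^2/10$. Hence, as $w\to0$,

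$$\|K\|_1=1+\frac{w^2}{10}+O(w^4),\qquad\|K\|_2^2\sim\frac3{5w},\qquad|1-\kappa(t)|\le Cw^2t^2\quad(|t|\ge1).\tag{5.4}$$

This completes (b).

Clearly $\Lambda$ is nonincreasing, so (5.4) shows that it is finite. It is convex because the flat kernels form a convex set. The argument for Lemma 5.1(i) shows that the infimum is attained, and the minimizer is unique by strict convexity. Finally, $\Lambda>1$ by (2.2), since $K_\infty\notin L^1$. $\square$

Part (c) needs two known facts, whose short proofs we include. Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. The first fact is a form of Fejér's lemma.

**LEMMA 5.2.** *Let $W(u,\theta)$ be measurable in $u$, and continuous and $2\pi$-periodic in $\theta$, with $\int\sup_\theta|W(u,\theta)|\,du<\infty$. Then $\int W(u,\omega u)\,du\to\int\langle W(u,\theta)\rangle\,du$ as $\omega\to\infty$.*

**PROOF.** For the Fejér means $W_N$ of $W$ in $\theta$, this is the Riemann–Lebesgue lemma. By dominated convergence, $\int\sup_\theta|W-W_N|\,du\to0$. $\square$

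Let $H^p$ be the Hardy space of the upper half-plane. On the real line, $H^2$ consists of the $L^2$ superpositions of $e^{itu}$ with frequencies $t\ge0$. The second fact is a half-plane form of the formula of Richter and Sundberg (1991) for the local Dirichlet integral of an outer function.

**LEMMA 5.3.** *Let $\nu:\mathbb R\to(0,\infty)$ be bounded, with $u^{-1}\log\nu(u)\in L^2$. Then there is $G\in H^2$ such that $|1+uG(u)|=\nu(u)$ almost everywhere and*

$$\int|G|^2=\int(\nu^2-1-2\log\nu)\,u^{-2}du.$$

**PROOF.** The function $Q(z)\equiv(\pi i)^{-1}\int\{t(t-z)\}^{-1}\log\nu(t)\,dt$ lies in $H^2$. Put $W(z)\equiv zQ(z)$. Since $z/\{t(t-z)\}=(t-z)^{-1}-t^{-1}$, the real part of $W$ is the Poisson integral of $\log\nu$, and so is bounded above. Therefore $|e^W-1|\le C|W|$ and $|e^W-1-W|\le C|W|^2$.

It follows that $G\equiv(e^W-1)/z\in H^2$ and that $(e^W-1-W)/z^2\in H^1$. The second function thus has integral zero over the real line. On that line $|e^W|=\nu$, and

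$$u^2|G|^2=\nu^2-1-2\log\nu-2\operatorname{Re}(e^W-1-W).$$

Divide by $u^2$ and integrate. $\square$

**PROOF OF THEOREM 3.2(c).** We pass to a Lagrangian problem and find matching primal and dual solutions of its limit. The pairing of two analytic functions follows the duality method of Rogosinski and Shapiro (1953).

*Step 1. Reformulation.* Call a real $v\in L^2$ *admissible* if its transform vanishes almost everywhere on $[-\omega,\omega]$. Define

$$J(\omega)\equiv\inf_{v\text{ admissible}}\int\big\{|u^{-1}\sin\omega u+v(u)|+\tfrac12v(u)^2\big\}du.$$

The substitution $K(x)=K_\infty(x)+(\pi\omega)^{-1}v(x/\omega)$ and (2.2) show that

$$J(\omega)=\pi\inf_{M>1}\big[M+\tfrac12\omega\{\Lambda(M)-1\}\big].\tag{5.5}$$

Put $d(u,\theta)\equiv|u^{-1}\sin\theta|\,1_{\{|u|\le1\}}$ and $J^*(\omega)\equiv J(\omega)-\int d(u,\omega u)\,du$. Let $s(y)\equiv\operatorname{sgn}(y)(|y|-1)_+$ denote soft thresholding, and put

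$$H(y)\equiv\min_z\{|z|+\tfrac12(z-y)^2\}=\tfrac12y^2-\tfrac12s(y)^2,$$

$$\Psi(r)\equiv\tfrac12\langle s(r\sin\theta)^2\rangle,\qquad b(r)\equiv2\Psi'(r)=2\langle s(r\sin\theta)\sin\theta\rangle.$$

Direct integration gives $b(r)=rq(1/r)$ for $r\ge1$. Thus $rb(r)$ increases strictly from 0 to $\infty$ on $[1,\infty)$. For $u\ne0$ define $r=r(u)>1$ and $\mu=\mu(u)$ by

$$r\,b(r)=u^{-2},\qquad\mu\equiv|u|\,r=q(1/r)^{-1/2}.$$

Then $\mu\ge1$, $\mu=1+O(|u|)$ as $u\to0$, and $\mu\sim|u|$ as $|u|\to\infty$. In particular $u^{-1}\log\mu\in L^2$. From $ys(y)=s(y)^2+|s(y)|$ we obtain

$$\langle|s(r\sin\theta)|\rangle=\tfrac12u^{-2}-2\Psi(r),\tag{5.6}$$

so that $\Psi(r)\le u^{-2}/4$. We shall prove that

$$J^*(\omega)\to J_0\equiv\int\{\Omega(u)-\langle d(u,\theta)\rangle\}\,du,\qquad\Omega(u)\equiv\frac{1+2\log\mu}{4u^2}-\Psi(r).\tag{5.7}$$

*Step 2. Lower bound.* For $G\in H^2$ put $V(u,\theta)\equiv\operatorname{Im}\{e^{i\theta}\overline{G(u)}\}$ and

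$$\Phi(G)\equiv\int\big\langle H(u^{-1}\sin\theta+V)-\tfrac12V^2-d\big\rangle\,du.$$

The expression being averaged is bounded in absolute value by $\frac12+|G|+\frac12|G|^2$ for $|u|\le1$, and by $u^{-2}+2|G|^2$ for $|u|>1$. Since $|H'(y)|\le\min(1,|y|)$, the functional $\Phi$ is continuous in the $L^2$ norm.

Suppose first that the frequencies of $G$ are bounded. For large $\omega$, the frequencies of $g(u)\equiv V(u,\omega u)$ lie in $[-\omega,\omega]$, so $g$ is orthogonal to every admissible $v$. By the definition of $H$,

$$H(u^{-1}\sin\omega u+g)\le|u^{-1}\sin\omega u+v|+\tfrac12(v-g)^2.$$

Integration gives $J(\omega)\ge\int\{H(u^{-1}\sin\omega u+g)-\frac12g^2\}$. Lemma 5.2 now yields $\liminf J^*(\omega)\ge\Phi(G)$. By continuity this holds for every $G\in H^2$.

Take $G$ from Lemma 5.3 with $\nu=\min(\mu,R)$, where $R>1$. Then $u^{-1}\sin\theta+V$ is a sinusoid in $\theta$ with amplitude $\nu/|u|$. The average of $H$ is therefore $\nu^2/(4u^2)-\Psi(\nu/|u|)$, while $\langle V^2\rangle=\frac12|G|^2$. By Lemma 5.3,

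$$\Phi(G)=\int\Big\{\frac{1+2\log\nu}{4u^2}-\Psi(\nu/|u|)-\langle d\rangle\Big\}du.$$

For large $R$ we have $\nu=\mu$ on $[-1,1]$. Outside that interval the integrand is dominated by $(1+\log\mu)/u^2$. Letting $R\to\infty$ shows that the integral defining $J_0$ converges absolutely, and that $\liminf J^*(\omega)\ge J_0$.

*Step 3. Upper bound.* Apply Lemma 5.3 with $\nu=1/\mu$, and call the resulting function $F$. Since $1/(|u|\mu)=b(r)$, there is a measurable phase $\varphi(u)$ such that

$$u^{-1}\sin\theta+\operatorname{Im}\{e^{i\theta}F(u)\}=b(r)\sin(\theta+\varphi).$$

The right-hand side is the first harmonic of $s\{r\sin(\theta+\varphi)\}$. Hence the remainder

$$P(u,\theta)\equiv s\{r\sin(\theta+\varphi)\}-b(r)\sin(\theta+\varphi)$$

contains only harmonics $e^{ij\theta}$ with $j$ odd and $|j|\ge3$. It is bounded, because $0\le r-b(r)\le4/\pi$. By (5.6) and $b(r)\le u^{-2}$, we also have $\langle|P|\rangle\le2u^{-2}$. Thus $P\in L^1\cap L^2(du\,d\theta)$.

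Convolve $P$ with Fejér kernels in both variables. This gives real functions

$$P_N(u,\theta)=\sum_{3\le|j|\le N}p_{jN}(u)e^{ij\theta}$$

converging to $P$ in $L^1$ and in $L^2$, where each $p_{jN}\in L^1\cap L^2$ has frequencies in $[-N,N]$. Put $V_N\equiv\operatorname{Im}(e^{i\theta}F)+P_N$. Since $F\in H^2$, the function $V_N(u,\omega u)$ is admissible when $2\omega>N$.

Apply Lemma 5.2 to $|u^{-1}\sin\theta+V_N|-d+\frac12V_N^2$. The domination condition holds because $\sup_\theta|V_N|\in L^2$, and because the difference of the first two terms is bounded by $|V_N|$ for $|u|\le1$ and by $u^{-2}+\sum_j|p_{jN}|$ for $|u|>1$. Letting $\omega\to\infty$ and then $N\to\infty$, and using orthogonality of the harmonics, we find that

$$\limsup J^*(\omega)\le\int\big\{\langle|s(r\sin\theta)|\rangle+\tfrac14|F|^2+\tfrac12\langle P^2\rangle-\langle d\rangle\big\}du.$$

Here $\frac12\langle P^2\rangle=\Psi(r)-\frac14b(r)^2$. By Lemma 5.3, $|F|^2$ may be replaced under the integral by $b(r)^2+(2\log\mu-1)u^{-2}$. In view of (5.6), the integrand then becomes $\Omega-\langle d\rangle$. This proves (5.7).

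*Step 4. Evaluation.* For $u>0$ write $y=1/u=r\,q(1/r)^{1/2}$, so that $\Psi'(r)=y^2/(2r)$. Let $r_0,y_0$ be the values of $r,y$ at $u=u_0$. Integrating both terms of $\Omega$ by parts gives

$$\int_{u_0}^\infty\Omega\,du=\frac{\Psi(r_0)}{y_0}+\frac34y_0+\frac12y_0\log\frac{r_0}{y_0}-\int_1^{r_0}q(1/r)^{1/2}dr.$$

As $u_0\to0$ we have $\Psi(r_0)=r_0^2/4-2r_0/\pi+O(1)$ and $y_0=r_0-2/\pi+O(1/r_0)$. The first three terms therefore sum to $r_0-2/\pi+o(1)$, and

$$\int_{u_0}^\infty\Omega\,du=\frac2\pi\log\frac1{u_0}+1-\frac2\pi+D+o(1).$$

Since $\langle d\rangle=2/(\pi|u|)$ for $|u|\le1$, this means that $J_0=2(1+D)-4/\pi$.

Next, use $|\sin x|=(8/\pi)\sum_{k\ge1}\sin^2(kx)/(4k^2-1)$ and $\int_0^Xx^{-1}\sin^2x\,dx=\frac12\{\log(2X)+\gamma\}+O(1/X)$. These give

$$\int d(u,\omega u)\,du=\frac4\pi\{\log(2\omega)+\gamma+\sigma\}+o(1).$$

Consequently

$$\frac\pi4J(\omega)=\log\omega+c_1+o(1),\qquad c_1\equiv\log2+\gamma+\sigma-1+\frac\pi2(1+D).\tag{5.8}$$

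*Step 5. Inversion.* Note that $C_0=8\pi^{-2}e^{c_1-1}$. Put $x=\pi^2M/4$, $U(x)\equiv C_0^{-1}e^x\{\Lambda(M)-1\}$ and $\omega=e^{t+1-c_1}$. Then (5.5) and (5.8) say that

$$\inf_x\{x-t+U(x)e^{t-x}\}\to1\qquad\text{as }t\to\infty.$$

The choice $x=t$ gives $\liminf_{x\to\infty}U(x)\ge1$.

Let $x_t$ attain the infimum to within $o(1)$. Then $x_t\to\infty$, because $\Lambda-1$ is positive and nonincreasing. The function $z+e^{-z}$ has its unique minimum, equal to 1, at $z=0$. It follows that $x_t-t\to0$ and $U(x_t)\to1$.

Finally, fix $\delta>0$ and take $t=x-\delta$. For large $x$ we have $x_t<x$, and monotonicity of $\Lambda$ gives $U(x)\le U(x_t)e^{x-x_t}\to e^\delta$. Hence $U(x)\to1$. $\square$

**PROOF OF THEOREM 3.1.** In (a) we may pass to a subsequence and assume that $M_n\to M\in[1,\infty)$. By Theorem 3.2, $\Lambda(M_n)\asymp\varepsilon_n^{-1/2}$, and so

$$\rho_n\asymp\varepsilon_n^2T_n/N_n=n^{-4/5}N_n^{-1/5}T_n.\tag{5.9}$$

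Fix $0<\delta<\frac12$.

For the upper bound, choose flat kernels $K_n$ with

$$\|K_n\|_1\le M_n,\qquad\pi\|K_n\|_2^2\sim\Lambda(M_n),\qquad|1-\kappa_n(t)|\le C\varepsilon_nt^2\quad(|t|\ge1).$$

If $M>1$, the minimizers in (2.3) have these properties. If $M=1$, use (5.3) and (5.4). Put $T=(1+\delta)T_n$ and take the kernel $TK_n(T\,\cdot)$. By (2.1), its MISE is at most

$$n^{-1}T\|K_n\|_2^2+C\varepsilon_n^2\int_T^\infty(t/T)^4e^{-2\beta t^\alpha}dt=\{1+\delta+o(1)\}\rho_n,\tag{5.10}$$

since the integral is $o(1/N_n)$. Only an upper bound on $|\phi|$ was used, so (5.10) also holds uniformly over $\mathcal F$.

For the lower bound, it suffices to consider kernels $\tilde K_n$ with $\|\tilde K_n\|_1\le M_n$ and $\mathrm{MISE}(\tilde K_n)\le2\rho_n$. By (2.1), (3.1) and (5.9), there is a fixed $t_0$ such that

$$\int_{t_0\le|t|\le(1-\delta)T_n}|1-\tilde\kappa_n|^2\le C\rho_nN_n^{(1-\delta)^\alpha}=o(\varepsilon_n^2).$$

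We can therefore choose $T\in[(1-2\delta)T_n,(1-\delta)T_n]$ with $\tilde\kappa_n(T)=1+o(\varepsilon_n)$. Put $K_n\equiv T^{-1}\tilde K_n(\cdot/T)$. The transforms $\kappa_n$ are uniformly bounded and converge to 1 in $L^2[-1,1]$, which gives (5.2). Moreover $\|K_n\|_1\le M_n$, and (5.1) gives $\int K_n\xi_w\le\{1+o(1)\}\varepsilon_n$ uniformly in $w$.

Use Lemma 5.1(i) and continuity of $\Lambda$ if $M>1$. Use Lemma 5.1(ii) and Theorem 3.2(b) if $M=1$. In either case,

$$\pi\|K_n\|_2^2\ge\{1+o(1)\}\Lambda(M_n).\tag{5.11}$$

By (2.1),

$$\mathrm{MISE}(\tilde K_n)\ge n^{-1}\big(T\|K_n\|_2^2-M_n^2\|f\|_2^2\big)\ge\{1-2\delta+o(1)\}\rho_n.$$

Since $\delta$ is arbitrary, (a) follows.

In (b), the kernel $E_w$ with $w=n^{-1/5}$ gives the upper bound, again uniformly over $\mathcal F$. Let $z_n$ be $n^{4/5}$ times the infimum, and suppose that $z_n\to0$ along a subsequence. Along it, increase $M_n$ so that $N_n=\min(1/z_n,\log n)$. This cannot increase the infimum. Part (a) and (5.9) then give $z_n\ge N_n^{-1/5}\ge z_n^{1/5}$ for large $n$, a contradiction. $\square$

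**PROOF OF THEOREM 4.1.** The upper bounds have just been proved. The lower bound in (b) follows from (a) and (5.9), on increasing $M_n$ so that $\log N_n=(\log n)^{1/2}$.

For the lower bound in (a), assume again that $M_n\to M$, and fix $0<\delta<1$. It suffices to consider estimators $\hat f$ with sensitivity at most $M_n$ and maximum risk $R\le2\rho_n$. We shall extract from $\hat f$ a kernel to which Lemma 5.1 applies.

*Step 1. A family of densities.* Choose $B>0$ with $A_0\equiv\exp(\beta B^\alpha)<A$. Let $f_0$ be the density proportional to

$$\prod_{k\ge1}\Big(\frac{\sin B_kx}{B_kx}\Big)^2,\qquad B_k\equiv\frac B{4k^2}.$$

It is even and bounded, and its characteristic function $\phi_0$ vanishes outside $[-B,B]$. Each factor with $B_k|x|\ge2$ is at most $\frac14$, so $f_0(x)\le C\exp(-c|x|^{1/2})$. Let $Y$ have density $f_0$ and be independent of the sample. Put

$$\ell\equiv(\log n)^3,\quad I\equiv[-\ell/4,\ell/4],\quad a\equiv2\pi/\ell,\quad m\equiv\lfloor(1-\delta)T_n/a\rfloor,\quad T\equiv ma.$$

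Then $T\sim(1-\delta)T_n\to\infty$. Since $\varepsilon_n\ge n^{-2/5}$ for large $n$, we have $P(Y\notin I)=o(\varepsilon_n)$.

Let $h_1,\dots,h_{2m}$ be the functions $\cos(jax)-\phi_0(ja)$ and $\sin(jax)$, $1\le j\le m$. Each has mean zero under $f_0$. Define

$$\eta\equiv(A-A_0)e^{-\beta(T+B)^\alpha},\qquad\tau\equiv\frac\eta{4m},\qquad f_\zeta\equiv f_0\Big(1+\sum_l\zeta_lh_l\Big),\quad\zeta\in[-\tau,\tau]^{2m}.$$

Then $|f_\zeta-f_0|\le\eta f_0$ and $\eta\to0$. The transform of $f_\zeta-f_0$ is bounded by $\eta$ and vanishes for $|t|>T+B$. Hence every $f_\zeta$ belongs to $\mathcal F$ when $n$ is large. By (5.9),

$$\ell R/\tau^2\le C\varepsilon_n^2\,\ell m^2T_n\,N_n^{(1-\delta/2)^\alpha-1}=o(\varepsilon_n^2),\tag{5.12}$$

because $\ell m^2T_n$ is at most a power of $\log n$, while $\log N_n/\log\log n\to\infty$.

*Step 2. Linearization.* Write $\mathbf X^{j\to y}$ for the sample with $X_j$ replaced by $y$, and put

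$$k_\zeta(x,y)\equiv\sum_{j=1}^nE_\zeta\{\hat f(x;\mathbf X^{j\to y})-\hat f(x;\mathbf X^{j\to Y})\}.$$

Let $k$ be the average of $k_\zeta$ over the uniform distribution on the cube. Then, for all $y$ and $y'$,

$$Ek(\cdot,Y)=0,\qquad\|k(\cdot,y)\|_1\le2M_n,\qquad\|k(\cdot,y)-k(\cdot,y')\|_1\le2M_n.\tag{5.13}$$

Apart from a term not depending on $y$, $k_\zeta(x,y)$ equals $\sum_jE_\zeta\{\hat f(x)\mid X_j=y\}$. The projection inequality of Hájek (1968), the Cauchy–Schwarz inequality and the bound $f_\zeta\ge(1-\eta)f_0$ give, in turn,

$$\operatorname{var}_\zeta\hat f(x)\ge\sum_j\operatorname{var}_\zeta E_\zeta\{\hat f(x)\mid X_j\}\ge\frac1n\operatorname{var}_\zeta k_\zeta(x,X_1)\ge\frac{1-\eta}n\,Ek_\zeta(x,Y)^2$$

for almost all $x$. Integrating over $x$, averaging over $\zeta$ and using Jensen's inequality, we obtain

$$E\|k(\cdot,Y)\|_2^2\le nR/(1-\eta).\tag{5.14}$$

The bias $E_\zeta\hat f-f_\zeta$ is a polynomial in $\zeta$, and has $L^2$ norm at most $R^{1/2}$ on the cube. Its derivative in $\zeta_l$ is $E\{k_\zeta(\cdot,Y)h_l(Y)\}-f_0h_l$. The average of this derivative over the cube is $(2\tau)^{-1}$ times the difference of the average biases on two opposite faces. Therefore

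$$\|E\{k(\cdot,Y)h_l(Y)\}-f_0h_l\|_2\le R^{1/2}/\tau.\tag{5.15}$$

*Step 3. The kernel.* Define

$$K_n(z)\equiv T^{-1}E\{1_I(Y+z/T)\,k(Y+z/T,Y)\}.$$

For bounded $\psi$ we then have

$$\int K_n\psi=E\int_Ik(x,Y)\,\psi\{T(x-Y)\}\,dx.$$

If $x$ and $Y$ both lie in $I$, then $T|x-Y|\le\pi m$. Hence (5.13) and (5.14) give

$$\|K_n\|_1\le2M_n,\qquad\int_{|z|>\pi m}|K_n|\to0,\qquad T\|K_n\|_2^2\le\frac{nR}{1-\eta}.\tag{5.16}$$

By (5.15) and $Ek(\cdot,Y)=0$, for $|j|\le m$ the function $E\{k(x,Y)e^{-ijaY}\}$ is within $2R^{1/2}/\tau$ of $f_0(x)\{e^{-ijax}-\phi_0(ja)\}$ in $L^2(dx)$. Multiply by $e^{ijax}$, integrate over $I$ and use (5.12). This yields

$$\kappa_n(j/m)=1-\phi_0(ja)^2+o(\varepsilon_n),\qquad\text{uniformly in }|j|\le m.\tag{5.17}$$

The term $\phi_0(ja)$ vanishes unless $|j|/m\le B/T$, and $B/T\to0$. In particular $\kappa_n(1)=1+o(\varepsilon_n)$.

For $g\in\mathcal G$, Poisson's summation formula gives

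$$\sum_{l\in\mathbb Z}g(z+2\pi ml)=(2\pi m)^{-1}\sum_{|j|\le m}g^\wedge(-j/m)e^{ijz/m}.$$

The left-hand side is uniformly bounded, and differs from $g(z)$ by $O(m^{-2})$ on $|z|\le\pi m$. By (5.16) and (5.17),

$$\int K_ng=(2\pi m)^{-1}\sum_{|j|\le m}g^\wedge(-j/m)\kappa_n(j/m)+o(1)\to(2\pi)^{-1}\int g^\wedge=g(0).$$

Thus (5.2) holds.

*Step 4. The constraint.* The bound $\|K_n\|_1\le2M_n$ is too large by a factor of 2. We recover that factor by testing at two observations at once.

Suppose that $M>1$, and let $\psi$ be as in Lemma 5.1(i). Let $Y'$ be an independent copy of $Y$, and write $Z=T(x-Y)$ and $Z'=T(x-Y')$. Since $Ek(\cdot,Y)=0$,

$$\int K_n\psi=\tfrac12E\int_I\{k(x,Y)-k(x,Y')\}\{\psi(Z)-\psi(Z')\}\,dx.$$

Outside an event of probability $O(1/T)$, the functions $\psi(Z)$ and $\psi(Z')$ of $x$ have disjoint supports, so their difference is bounded by 1. It is always bounded by 2. By (5.13), $\int K_n\psi\le M_n\{1+O(1/T)\}$, and Lemma 5.1(i) gives (5.11).

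Suppose now that $M=1$. An error of order $1/T$ may then exceed $\varepsilon_n$, so we couple $Y$ and $Y'$ to have opposite phases. Since $T>B$, Poisson's formula gives $\sum_lf_0(y+2\pi l/T)=T/(2\pi)$. Given $Y=y$, we may therefore take

$$Y'=y+(2l+1)\pi/T\quad\text{with probability}\quad(2\pi/T)\,f_0\{y+(2l+1)\pi/T\},\qquad l\in\mathbb Z.$$

The pair $(Y,Y')$ is exchangeable, and $\cos Z'=-\cos Z$. With $w^2=10\varepsilon_n$, put

$$\Xi\equiv\cos Z+\xi_w(Z)-\xi_w(Z').$$

Since $0\le\xi_w\le1-\cos$, we have $|\Xi|\le1$. Also $\Xi$ changes sign when $Y$ and $Y'$ are exchanged. By (5.13),

$$\begin{aligned}M_n&\ge\tfrac12E\int_I\{k(x,Y)-k(x,Y')\}\,\Xi\,dx=E\int_Ik(x,Y)\,\Xi\,dx\\&=\operatorname{Re}\kappa_n(1)+\int K_n\xi_w-E\int_Ik(x,Y)\,\xi_w(Z')\,dx.\end{aligned}$$

Because $\xi_w\le\frac12w^2\chi$ and $f_0$ is bounded,

$$E\{\xi_w(Z')\mid Y\}\le\frac{Cw^2}T\sum_l\chi\{Z-(2l+1)\pi\}\le\frac{Cw^2}T.$$

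The last term in the preceding display is therefore $O(w^2/T)=o(\varepsilon_n)$, by (5.13). Hence $\int K_n\xi_w\le\{1+o(1)\}\varepsilon_n$, and Lemma 5.1(ii) gives (5.11) in this case too.

Combining (5.11) with (5.16), we conclude that

$$R\ge(1-\eta)\,n^{-1}T\|K_n\|_2^2\ge\{1-\delta+o(1)\}\rho_n.$$

Since $\delta$ is arbitrary, the proof is complete. $\square$
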